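# A SECOND-ORDER LAW AND AN INTEGRAL TEST FOR THE MULTIVARIATE BAHADUR–KIEFER REPRESENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deheuvels (2009) proved a law of the iterated logarithm for a weighted sum of $d$ independent Bahadur–Kiefer processes. For normalized Lipschitz weights and arbitrarily dependent marginals, we determine the supremum of this sum up to a relative error $O(\log\log n/\log n)$, almost surely. For independent marginals, the normalized second-order term has limit set $[-3,2]$ in every dimension. For independent marginals and Deheuvels' weights, we characterize the nondecreasing upper functions by an integral test. We also obtain the law of the iterated logarithm for i.i.d. vectors with any copula, and show that, for Deheuvels' weights, its constant is smallest under independence.

## 1. Introduction

### 1.1. An outline of our results

This paper deals with the almost sure size of the error made when the marginal quantile processes of a multivariate sample are linearized. For $k=1,\dots,d$, let $U_1(k),U_2(k),\dots$ be i.i.d. uniform $(0,1)$ variables, with empirical distribution function $G_{n;k}$ and empirical quantile function $Q_{n;k}$. The $d$ sequences need not be independent. Put
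$$\alpha_{n;k}(t)=n^{1/2}(G_{n;k}(t)-t),\quad \beta_{n;k}(t)=n^{1/2}(Q_{n;k}(t)-t),\quad R_{n;k}=\alpha_{n;k}+\beta_{n;k}.$$
Given weights $w_k:[0,1]^d\to[0,1]$, set
$$\Delta_n=\sup_{\mathbf t\in[0,1]^d}\Big|\sum_{k=1}^d w_k(\mathbf t)R_{n;k}(t_k)\Big|,\qquad M_n=\sup_{\mathbf t\in[0,1]^d}\sum_{k=1}^d w_k(\mathbf t)|\alpha_{n;k}(t_k)|^{1/2}.$$
In the linearization of the empirical copula process, the weights are the partial derivatives of the copula. Independence gives the *product weights* $w_k(\mathbf t)=\prod_{j\ne k}t_j$. Write $\log_2n=\log\log n$, $\log_3n=\log\log_2n$, and $a_n=n^{1/4}(\log n)^{-1/2}(\log_2n)^{-1/4}$.

Our starting point is Theorem 1.1 of Deheuvels [4]. For independent sequences and product weights, almost surely,
$$\limsup_{n\to\infty}a_n\Delta_n=2^{1/4}\mathcal M_d,\qquad \mathcal M_d=\frac{d^{3/4}}{\sqrt2}\,\frac{(d-\frac34)^{d-3/4}}{(d-\frac12)^{d-1/2}}.\tag{1.1}$$
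The case $d=1$ is due to Kiefer [6]. In that case, Deheuvels and Mason [5] proved the stronger statement
$$n^{1/4}(\log n)^{-1/2}\Delta_n/M_n\to1\quad\text{almost surely.}\tag{1.2}$$
For dependent marginals, upper bounds for the linearization error of the empirical copula process are given in [16, 14, 1, 2].

Our main result extends (1.2) to all dimensions and gives its exact rate. We use the following assumption, which holds for the product weights and for the partial derivatives of any copula of class $C^2$ on $[0,1]^d$.

**(W)** Each $w_k$ is Lipschitz, and $w_k(\mathbf t)=1$ whenever $t_j=1$ for all $j\ne k$.

Define $Z_n$ by
$$\Delta_n=n^{-1/4}M_n\{\log n+Z_n\log_2n\}^{1/2}.$$

**Theorem 1.1.** *Assume* (W). *Whatever the dependence between the $d$ sequences, almost surely,*
$$\liminf_{n\to\infty}Z_n=-3\quad\text{and}\quad\limsup_{n\to\infty}Z_n\le2.\tag{1.3}$$
*If the sequences are independent, the set of limit points of $Z_n$ is almost surely $[-3,2]$.*

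This is accurate enough to replace (1.1) by a necessary and sufficient condition.

**Theorem 1.2.** *Take independent sequences and product weights. For every positive nondecreasing sequence $\phi_n$,*
$$\mathbb P\big(\Delta_n>\mathcal M_d\,n^{-1/4}(\phi_n\log n)^{1/2}\ \text{infinitely often}\big)=0\ \text{ or }\ 1,$$
*according as the series*
$$\sum_n n^{-1}\phi_n^{\,d+1}\exp(-\phi_n^2/2)\tag{1.4}$$
*converges or diverges. In particular, almost surely,*
$$\limsup_{n\to\infty}\frac1{\log_3n}\Big\{\frac{n\Delta_n^4}{\mathcal M_d^4(\log n)^2}-2\log_2n\Big\}=d+3.\tag{1.5}$$

The last theorem removes independence from (1.1). Its assumption on the weights covers the partial derivatives of every copula satisfying Condition 2.1 of Segers [14].

**Theorem 1.3.** *Let the vectors $\mathbf U_i=(U_i(1),\dots,U_i(d))$ be i.i.d. with an arbitrary copula $C$, and let each $w_k$ be continuous on $\{\mathbf t:0<t_k<1\}$. Let $\Sigma(\mathbf t)$ be the covariance matrix of the indicators of $\{U_1(k)\le t_k\}$, $1\le k\le d$. Then, almost surely, $\limsup_n a_n\Delta_n=2^{1/4}\mathcal M(C)$, where*
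$$\mathcal M(C)=\sup_{\mathbf t\in[0,1]^d}\ \sup_{|\mathbf y|\le1}\ \sum_{k=1}^dw_k(\mathbf t)\big|(\Sigma(\mathbf t)^{1/2}\mathbf y)_k\big|^{1/2}$$
*and $|\cdot|$ is the Euclidean norm. For the product weights,*
$$\mathcal M_d\le\mathcal M(C)\le d^{1/4}\mathcal M_d.\tag{1.6}$$
*These bounds are attained by $C(\mathbf t)=\prod_kt_k$ and $C(\mathbf t)=\min_kt_k$, respectively.*

**Remark 1.1.** 1°. To our knowledge, Theorems 1.1 and 1.2 are new even for $d=1$. In that case, Theorem 1.2 follows from Theorem 1.1 and Chung's test [3]. It does not follow from (1.2), since a relative accuracy $O(1/\log_2n)$ is needed.

2°. The reduction to a Kiefer process follows Shorack [15] and Deheuvels and Mason [5], and the Gaussian estimates follow the method of Pickands [13]. What we add is a count of the near-maximizers in $M_n$, and of the distinct window lengths which occur as $n$ varies. These two counts produce the constants $-3$ and $2$. The left inequality in (1.6) rests on the polarization theorem of Martínez and Ortega-Moreno [10].

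3°. We do not determine the exact upper limit of $Z_n$ for dependent sequences. Also, $\Delta_n$ is only the marginal part of the linearization error of the empirical copula process. We make no claim about the other part, which involves increments of the joint empirical process.

In §1.2 and §1.3 we collect some Gaussian inequalities and solve an extremal problem. In §2.1 we pass to Gaussian fields, and in §2.2 we treat one marginal. The three theorems are proved in §§2.3–2.5.

### 1.2. Some basic Gaussian inequalities

Let $H$ be the tail function of the standard normal law. The letters $K$ and $\kappa$ denote positive constants, which may change from line to line and may depend on the fixed parameters.

**Proposition 1.1.** *Let $1\le u\le u'$, and let $\zeta,\zeta'$ be jointly Gaussian standard normal variables with correlation $r$.*

(i) *If $r\le1-\theta$ with $0\le\theta\le1$, then $\mathbb P(\zeta>u,\zeta'>u)\le H(u)e^{-\theta u^2/4}$.*

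(ii) *If $0\le r\le\min(1/2,u'^{-2})$, then $\mathbb P(\zeta>u,\zeta'>u')\le KH(u)H(u')$.*

(iii) *Let $\zeta(\cdot)$ be a continuous centered Gaussian field on $[0,1]^p$, with unit variance and $\mathbb E(\zeta(z)-\zeta(z'))^2\le Au^{-2}|z-z'|$. Then $\mathbb P(\sup|\zeta|>u)\le K(p,A)H(u)$.*

**Proof.** For (i), the event implies $\zeta+\zeta'>2u$, so its probability is at most $H(u\sqrt{2/(2-\theta)})$. Now use that $e^{x^2/2}H(x)$ decreases.

The normal hazard rate is at most $2u$ on $(-\infty,u]$. Hence
$$H(u-x)\le H(u)e^{2ux}\quad\text{for }x\ge0.\tag{1.7}$$
In (ii), the joint density is at most $K\exp\{-(x^2+y^2)/(2+2r)\}$. Integrate and apply (1.7).

In (iii), write $\zeta(z)=r(z)\zeta(0)+\tilde\zeta(z)$, where $|r(z)|\le1$ and $\tilde\zeta$ is independent of $\zeta(0)$. The field $u\tilde\zeta$ vanishes at $0$, and its increments have variance at most $A|z-z'|$. Put $S=\sup|\tilde\zeta|$. Dudley's entropy bound and Borell's inequality (see [9]) give $\mathbb Ee^{2uS}\le K(p,A)$. The probability in (iii) is at most $2\mathbb EH(u-S)$, and (1.7) applies. □

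### 1.3. The extremal problem

For the product weights, put
$$g_k(\mathbf t)=w_k(\mathbf t)^{4/3}\{t_k(1-t_k)\}^{1/3},\qquad G=\sum_kg_k.$$
The constant in (1.1) comes from the maximum of $G$. We also need uniqueness and nondegeneracy of this maximum.

**Proposition 1.2.** *The only maximizer of $G$ on $[0,1]^d$ is the point $\mathbf t^*$ with all coordinates equal to $(4d-3)/(4d-2)$. The Hessian is negative definite there, and $G(\mathbf t^*)^{3/4}=\mathcal M_d$.*

**Proof.** The case $d=1$ is immediate, so let $d\ge2$. If some $t_k=0$, then $G=0$. If all coordinates are positive and $t_k=1$, a small decrease of $t_k$ increases $G$. Thus all maximizers are interior.

Use the decreasing change of variables $z_k=t_k^{-1}(1-t_k)^{1/3}$, and write $-\log t_k=\chi(z_k)$. Then
$$\log G=\log\sum_kz_k-\tfrac43\sum_k\chi(z_k).\tag{1.8}$$
We have $1/\chi'(z_k)=\psi(t_k)$, where
$$\psi(t)=\frac{(1-t)^{1/3}}t+\frac1{3(1-t)^{2/3}},\qquad\psi'(t)=\frac{(4t-3)(3-t)}{9t^2(1-t)^{5/3}}.$$
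At a critical point, $\psi(t_k)=\frac43\sum_jz_j$ for every $k$. Suppose that $t_1\le3/4$. Since
$$\sum_{j\ne1}z_j=\tfrac34\psi(t_1)-z_1=\frac{2t_1-1}{4t_1(1-t_1)^{2/3}},$$
we get $t_1>1/2$ and $z_2\le4^{2/3}/6<0.42$. Then $\psi(t_1)\le\psi(1/2)<2.2$, whereas $\psi(t_2)\ge z_2+1/(3z_2^2)>2.3$. This is a contradiction.

Hence all $t_k$ lie in $(3/4,1)$, where $\psi'>0$. They are therefore equal, and the critical equation gives $\mathbf t=\mathbf t^*$. In this range $\chi''>0$, so (1.8) has a negative definite Hessian. The value of $G(\mathbf t^*)$ follows by substitution. □

## 2. Strong limit laws

### 2.1. Notation and assumptions

We write $\|\cdot\|$ for the sup-norm on $[0,1]$, and $\omega(x)=\{x\log(3/x)\}^{1/2}$.

**Fact 1** ([6], [11]). Almost surely, $\|R_{n;k}\|=O(n^{-1/4}\log n)$ and $\liminf_n(\log_2n)^{1/2}\|\alpha_{n;k}\|=\pi/\sqrt8$.

**Fact 2** ([7], in logarithmic time). On an enlarged probability space, there is a continuous centered Gaussian field $X^k_s(t)$, with covariance $e^{-|s-s'|/2}(t\wedge t'-tt')$, such that almost surely
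$$\|\alpha_{n;k}-X^k_{\log n}\|=O(n^{-1/2}(\log n)^2).$$

We construct $X^k$ from the $k$th sequence and its own independent randomization. Thus $X^1,\dots,X^d$ are independent when the sequences are. In general we do not need them to be jointly Gaussian.

**Fact 3** ([12]). On a compact set, the increments of a Brownian sheet over rectangles with sides $x,y\le1$, divided by $\omega(x)\omega(y)$, are almost surely bounded.

Let $J$ run through the powers of $2$. *Eventually* means almost surely for all large $J$. By the Borel–Cantelli lemma, a property which fails with probability $O(J^{-\kappa})$ holds eventually. Fix $0<\eta<1/20$, and put
$$L=\log J,\qquad m=J^{20},\qquad\varepsilon_J=J^{-1/2-\eta/3}.$$
For $s\in[J,2J]$ and a fixed real $c$, let
$$n=\lfloor e^s\rfloor,\qquad\rho^k_s=n^{1/4}R_{n;k},\qquad u_c=u_c(s)=(s+cL)^{1/2}.$$
Then $\log_2n=L+O(1)$, and
$$H(u_c(s))\asymp J^{-(1+c)/2}e^{-s/2}.\tag{2.1}$$

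Until the end of §2.2 we drop the index $k$. The points $i/m\in[0,1]$ are called *nodes*, and the intervals between consecutive nodes are called *cells*. A bar denotes linear interpolation in $t$ between nodes. Let $\mathcal G$ be the $\sigma$-field generated by the $X_s(v)$, for all $s$ and all nodes $v$. Let $x_s(t)$ be the value of $X_s$ at the left end of the cell containing $t$.

Take a two-sided Brownian sheet $\mathbf W$ independent of everything else, and put $V_s(t)=e^{-s/2}\mathbf W(t,e^s)$ for $t\in[-1,2]$. Define
$$W=X-\bar X+\bar V\ \text{ for }t\in[0,1],\qquad W=V\ \text{ elsewhere.}$$
The field $X-\bar X$ is independent of $\mathcal G$ and has the law of $V-\bar V$. Hence *$W$ has the law of $V$ and is independent of $\mathcal G$*.

With probability $1-O(Je^{-\kappa L^2})$, each $Y\in\{X,V,W\}$ satisfies
$$\begin{gathered}|Y_s(t)|\le L,\quad|Y_s(t)-Y_s(t')|\le L\omega(x),\quad|Y_s(t)-Y_{s'}(t)|\le L\omega(y),\\ |Y_s(t)-Y_s(t')-Y_{s'}(t)+Y_{s'}(t')|\le L\omega(x)\omega(y),\end{gathered}\tag{2.2}$$
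for all $s,s'\in[J-1,2J+1]$, $|t-t'|\le x\le1$ and $|s-s'|\le y\le1$. Indeed, on an $s$-interval of length $2$, the least constant which can replace $L$ is a finite seminorm of $Y$, by Fact 3. It has a Gaussian tail by Fernique's theorem [9], and its law does not depend on the interval.

In particular, under (2.2), $X_s(t)$ changes by at most $J^{-9}$ when $s$ and $t$ change by at most $1/m$. Fact 2 and (2.2) also give $\|\alpha_n-X_s\|=O(s^2e^{-s/2})$ almost surely.

Finally, set
$$\xi_s(t,b)=e^{s/4}\{W_s(t)-W_s(t-be^{-s/2})\}.$$
This variable has variance $|b|$. Its *window* is the interval between $t$ and $t-be^{-s/2}$. Two such variables, at times $s,s'$ and with windows $I,I'$, have absolute correlation
$$e^{-|s-s'|/2}\,|I\cap I'|\,(|I||I'|)^{-1/2}.\tag{2.3}$$

**Lemma 2.1.** *Eventually, $|\rho_s(t)-\xi_{s'}(t,b)|\le J^{-3}$ for all $s,s'\in[J,2J]$, $t\in[0,1]$ and $b$ such that $|s-s'|\le J^{-8}$ and $|b-X_s(t)|\le J^{-8}$.*

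**Proof.** Put $q=Q_n(t)$. Since $|G_n(q)-t|\le1/n$, we have
$$R_n(t)=\alpha_n(t)-\alpha_n(q)+O(n^{-1/2}).$$
Moreover, $t-q=n^{-1/2}(\alpha_n(t)-R_n(t))=b_0e^{-s/2}$, where $b_0=X_s(t)+O(e^{-s/5})$ by Facts 1 and 2. The function $X_s-W_s=\bar X_s-\bar V_s$ is $4mL$-Lipschitz on $[0,1]$. Replacing $\alpha_n$ by $X_s$, and then by $W_s$, gives
$$\rho_s(t)=\xi_s(t,b_0)+O(e^{-s/5}).$$
As $|b_0e^{-s/2}-be^{-s'/2}|\le KLJ^{-8}e^{-s/2}$, (2.2) yields $|\xi_s(t,b_0)-\xi_{s'}(t,b)|\le KL^2J^{-7/2}$. □

### 2.2. Estimates for one marginal

**Lemma 2.2.** *Eventually, for all $s\in[J,2J]$ and $t\in[0,1]$, there is a $t'\in[0,1]$ with $|t'-t|\le J^{-2}$ and*
$$\rho_s(t')\ge u_{-3-7\eta}|X_s(t)|^{1/2}-\varepsilon_J.$$

**Proof.** Fix $a\in(2,6]$ and $c<1-2a$. Fix $s$ and a run of $\lceil mJ^{-a}\rceil$ consecutive cells. Condition on $\mathcal G$, and assume that $\|x_s\|\le L$. We look for a point $t'$ of the run such that
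$$\xi_s(t',x_s(t'))\ge u_c|x_s(t')|^{1/2}.\tag{2.4}$$
This is trivial if $x_s$ vanishes on one of the cells, so assume that it does not.

The run contains at least $\kappa J^{-a}e^{s/2}/L$ disjoint intervals of length $3Le^{-s/2}$, each lying in a single cell. Consider one of them, and let $h=|x_s|e^{-s/2}$ be the window length there. In its middle third, take $N=\lfloor J/L^2\rfloor$ points spaced by $hL^2/J$. The corresponding correlations are at most $1-L^2/J$. By Bonferroni's inequality and Proposition 1.1(i), one of these points satisfies (2.4) with probability at least
$$NH(u_c)(1-Ne^{-L^2/5})\ge NH(u_c)/2.$$
Different intervals give independent events. By (2.1), the probability that (2.4) fails throughout the run is at most $\exp\{-\kappa L^{-3}J^{(1-2a-c)/2}\}$.

Take a union bound over all runs and all $s\in m^{-1}\mathbb Z\cap[J,2J]$, and apply Lemma 2.1. Eventually, for all $s$ and $t$, there is a $t'$ with
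$$|t'-t|\le2J^{-a},\qquad\rho_s(t')\ge u_c|X_s(t')|^{1/2}-2J^{-3}.$$

If $|X_s(t)|\ge J^{-\eta}$, use $a=2+3\eta$ and $c=-3-7\eta$. By (2.2), the square roots of $|X_s(t')|$ and $|X_s(t)|$ differ by at most $KL^{3/2}J^{-1-\eta}$, which suffices.

If $|X_s(t)|<J^{-\eta}$, use $a=6$ and $c=-12$. The square roots now differ by at most $KLJ^{-3/2}$. Replacing $u_{-12}$ by $u_{-3-7\eta}$ costs at most $KLJ^{-1/2-\eta/2}=o(\varepsilon_J)$. □

Call $(s,t)\in[J,2J]\times[0,1]$ a *peak* if $|X_s(t)|\ge J^{-\eta}$ and
$$|X_s(t')|\le|X_s(t)|+J^\eta(J^{-1}+|t'-t|)\quad\text{for all }t'\in[0,1].$$
This notion involves only one marginal, which is why the dependence between the sequences will play no role.

**Lemma 2.3.** *Eventually, the inequality*
$$|\rho_s(t)|\le u_c|X_s(t)|^{1/2}+J^{-3}$$
*holds*

(i) *with $c=24$, for all $(s,t)\in[J,2J]\times[0,1]$;*

(ii) *with $c=2+15\eta$, at all peaks;*

(iii) *with $c=-3+13\eta$, at all peaks with $s=J$.*

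**Proof.** Divide $[J,2J]$ into $J^2$ blocks $[s_0,s_0+1/J]$. A *box* consists of the triples $(s,t,b)$ with $s$ in a given block, $t$ in a given cell, and $|b/b_0-1|\le1/J$, where $J^{-8}\le|b_0|\le2L$. Call the box *bad* if $|\xi_s(t,b)|>u_c(s_0)|b|^{1/2}$ somewhere in it.

Split the cell into at most $2Je^{s_0/2}/(m|b_0|)$ intervals of length at most $|b_0|e^{-s_0/2}/J$. By (2.3), Proposition 1.1(iii) applies to $\xi_s(t,b)/|b|^{1/2}$ on each resulting piece of the box, rescaled to $[0,1]^3$. Thus (2.1) gives
$$\mathbb P(\text{the box is bad})\le Km^{-1}|b_0|^{-1}J^{(1-c)/2}.\tag{2.5}$$

(i) All triples with $J^{-8}\le|b|\le L$ are covered by $KmJ^3L$ boxes. For $c=24$, the probability that one of them is bad is at most $KLJ^{-1/2}$. Apply Lemma 2.1 with $b=X_s(t)$ if $|X_s(t)|\ge J^{-8}$, and with $b=0$ otherwise.

(ii) Put $r_0=J^{-3\eta}$. For a block starting at $s_0$ and a cell starting at $v$, call $(s_0,v)$ *marked* if $r_0\le v\le1-r_0$, if $J^{-\eta}/2\le|X_{s_0}(v)|\le L$, and if, for some sign $\sigma$,
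$$\sigma\{X_{s_0}(v')-X_{s_0}(v)\}\le2J^\eta(J^{-1}+|v'-v|)\quad\text{for all nodes }v'.\tag{2.6}$$
This event belongs to $\mathcal G$.

Under (2.2), a block and a cell which contain a peak $(s,t)$ are marked. The first two conditions follow directly from (2.2). For (2.6), take $\sigma=\operatorname{sgn}X_s(t)$ and $x=\max(J^{-1},|v'-v|)$. Moving from $t$ to $v$ costs $O(J^{-9})$. Moving from $s$ to $s_0$ costs at most $L\omega(x)\omega(1/J)\le KL^2x$.

We claim that
$$\mathbb P((s_0,v)\text{ is marked})\le KJ^{-2+5\eta}.\tag{2.7}$$
Under (2.2), inequality (2.6) extends to all $v'\in[0,1]$ if $2J^\eta$ is replaced by $\lambda=3J^\eta$. Consider the two processes $X_{s_0}(v\pm r)-X_{s_0}(v)$, $0\le r\le r_0$. Since $X_{s_0}$ is a Brownian bridge, their joint law has density at most $(1-2r_0)^{-1/2}$ with respect to that of two independent Brownian motions. For a Brownian motion $B$ and $y=\lambda/J$,
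$$\begin{aligned}\mathbb P(B(r)\le y+\lambda r\text{ for }r\le r_0)&=H\Big(\frac{-y-\lambda r_0}{\sqrt{r_0}}\Big)-e^{-2\lambda y}H\Big(\frac{y-\lambda r_0}{\sqrt{r_0}}\Big)\\&\le\frac y{\sqrt{r_0}}+2\lambda y\le KJ^{-1+5\eta/2}.\end{aligned}$$
Squaring this bound proves (2.7).

On a marked block and cell, (2.2) keeps $X_s(t)$ within $L^2J^{-1/2}$ of $X_{s_0}(v)$. This range of values is covered by $KL^2J^{1/2+\eta}$ boxes with $|b_0|\ge J^{-\eta}/4$. They can be chosen $\mathcal G$-measurably, hence independently of $W$. By (2.5) and (2.7), the expected total number of bad boxes among those chosen is at most
$$K\cdot J^2m\cdot J^{-2+5\eta}\cdot L^2J^{1/2+\eta}\cdot m^{-1}J^{\eta+(1-c)/2}=KL^2J^{1+7\eta-c/2}.$$
For $c=2+15\eta$ this equals $KL^2J^{-\eta/2}$. Lemma 2.1 now gives (ii).

(iii) For $s=J$, we need only one block, and one box for each marked cell. The bound becomes $KJ^{-2+6\eta+(1-c)/2}=KJ^{-\eta/2}$. □

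### 2.3. Proof of Theorem 1.1

Put
$$D_s=n^{1/4}\Delta_n,\qquad\Psi_s(\mathbf t)=\sum_kw_k(\mathbf t)|X^k_s(t_k)|^{1/2},\qquad\mu_s=\sup_{\mathbf t}\Psi_s(\mathbf t).$$
By Fact 2, $M_n=\mu_s+O(e^{-s/5})$. Assumption (W) gives $M_n\ge\|\alpha_{n;1}\|^{1/2}$. By Fact 1 and (2.2), we therefore have $1/L\le\mu_s\le d\sqrt L$ eventually. It follows that
$$D_s\le u_c\mu_s+K\varepsilon_J\ \Rightarrow\ Z_n\le c+o(1),\qquad D_s\ge u_c\mu_s-K\varepsilon_J\ \Rightarrow\ Z_n\ge c-o(1).\tag{2.8}$$

*Step 1. The lower bound.* Apply Lemma 2.2 to each coordinate of a maximizer of $\Psi_s$. At the resulting point $\mathbf t'$, the weights have changed by at most $KJ^{-2}$. Hence, eventually, for all $s\in[J,2J]$,
$$D_s\ge u_{-3-7\eta}\,\mu_s-K\varepsilon_J.\tag{2.9}$$

*Step 2. The upper bounds.* Choose $\mathbf t$ with $|\sum_kw_k(\mathbf t)\rho_s^k(t_k)|\ge D_s-J^{-3}$. Lemma 2.3(i) and (2.9) give
$$\Psi_s(\mathbf t)\ge\mu_s-KL^{3/2}/J.$$
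Suppose that $w_k(\mathbf t)|X_s^k(t_k)|^{1/2}\ge J^{-\eta/2}$. Then $|X^k_s(t_k)|\ge J^{-\eta}$ and $w_k(\mathbf t)\ge J^{-\eta/2}L^{-1/2}$. Replace $t_k$ by any $t'$, and use $\Psi_s\le\mu_s$ and the Lipschitz property. This gives
$$w_k(\mathbf t)\big(|X^k_s(t')|^{1/2}-|X_s^k(t_k)|^{1/2}\big)\le KL^{3/2}(J^{-1}+|t'-t_k|),$$
and so
$$|X^k_s(t')|-|X_s^k(t_k)|\le KL^{5/2}J^{\eta/2}(J^{-1}+|t'-t_k|).$$
Thus $(s,t_k)$ is a peak of $X^k$, and Lemma 2.3(ii) or (iii) applies.

For the other indices $k$, use Lemma 2.3(i). For each of them, replacing $u_{24}$ by $u_c$ costs at most $KLJ^{-1/2-\eta/2}$. We obtain $D_s\le u_c\mu_s+K\varepsilon_J$, with $c=2+15\eta$ for all $s$, and with $c=-3+13\eta$ for $s=J$. By (2.8) and (2.9), letting $\eta\downarrow0$ proves (1.3).

*Step 3. The value $2$ is attained.* Assume independence. Fix $0<\delta<1/(2d)$, and put $c=2-6\eta$. Symbols without an index refer to the first marginal. Let $\mathcal H$ be generated by the node values of all $d$ fields. The field $W$ is independent of $\mathcal H$. Let
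$$T=(J+J^{-3/2}\mathbb Z)\cap[J,21J/20].$$
Call $s\in T$ *good* if $\max_v|X_s(v)|\ge1$ and $\max_v|X^k_s(v)|\le\delta^2$ for $k\ge2$, the maxima being taken over nodes.

Let $\boldsymbol\tau=\boldsymbol\tau(s)$ be the lexicographically first maximizer of $\Psi_s$ among vectors of nodes. Under (2.2), $\Psi_s(\boldsymbol\tau)\ge\mu_s-J^{-4}$. If $s$ is good, (W) gives $\Psi_s(\boldsymbol\tau)\ge1$, and hence $|X_s(\tau_1)|\ge(1-d\delta)^2\ge1/4$.

For $s\in T$ and a node $v$, let $\nu(s,v)$ be the number of $s'\in T$ such that
$$0<s-s'\le3L^2/J,\qquad\big||X_{s'}(v)|-|X_s(v)|\big|\le L^4/J.$$
With probability tending to $1$, the following $\mathcal H$-measurable properties hold.

(a) There are at least $\kappa J^{5/2}$ good times.

(b) For good $s$, every node $v\in[\tau_1,\tau_1+J^{-2-\eta}]$ satisfies $1/5\le|X_s(v)|\le L$ and $v(1-v)\ge L^{-3}$.

(c) $\nu(s,v)\le J^\eta$ for all $s\in T$ and all nodes with $v(1-v)\ge L^{-3}$.

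Property (b) follows from (2.2). For (a), consider the events
$$E_s=\{\|X_s\|\ge2,\ \|X^k_s\|\le\delta^2\text{ for }k\ge2\}.$$
They have a fixed positive probability. As $r\to\infty$, the vectors of fields at times $s$ and $s+r$ converge in law to an independent pair. The events are closed, so $\limsup_r\mathbb P(E_s\cap E_{s+r})\le\mathbb P(E_s)^2$. Stationarity and Chebyshev's inequality show that a positive proportion of the $E_s$, $s\in T$, occur with probability tending to $1$. Under (2.2), these times are good.

For (c), note that $X_\cdot(v)$ is a reversible Ornstein–Uhlenbeck process with variance at least $L^{-3}$. Its transition density at lag $iJ^{-3/2}\le1$ is at most $KL^{3/2}J^{3/4}i^{-1/2}$. Condition on $X_s(v)$, and apply the Markov property backwards in time. For each integer $p\ge1$,
$$\mathbb E\binom{\nu(s,v)}p\le\Big(\frac{4L^4}J\sum_{1\le i\le3L^2J^{1/2}}KL^{3/2}J^{3/4}i^{-1/2}\Big)^p\le(KL^7)^p.$$
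Markov's inequality with a large $p$, and a union bound over at most $J^{23}$ pairs $(s,v)$, give (c).

Now condition on $\mathcal H$, and assume (a)–(c). For each good $s$, consider the multiples $t$ of $e^{-s/2}/J$ which lie in the middle half of a cell contained in $[\tau_1,\tau_1+J^{-2-\eta}]$. Let $N$ be the number of these pairs $(s,t)$ for which the event
$$A_{s,t}=\{\xi_s(t,x_s(t))>u_c(s)|x_s(t)|^{1/2}\}$$
occurs. By (2.1),
$$\mathbb EN\ge\kappa J^{5/2}J^{-1-\eta}J^{-(1+c)/2}=\kappa J^{2\eta}.\tag{2.10}$$

Events with disjoint windows are independent. To bound the variance, fix $(s,t)$, with window $I$, and consider the pairs $(s',t')$ with $s'\le s$ whose windows $I'$ meet $I$. There are at most $J^4$ of them, and they all lie in the cell of $t$. Let $v$ be the left end of this cell.

Write (2.3) as $1-\theta$. Proposition 1.1(i), at the level $u_c(s')$, and (2.1) give
$$\mathbb P(A_{s,t}\cap A_{s',t'})\le K\mathbb P(A_{s,t})e^{(s-s')/2-\theta J/4}\le K\mathbb P(A_{s,t})e^{-\theta J/8}.$$
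For the last inequality, note that $s-s'\le J/20$, and that $\theta\ge1/3$ when $s-s'\ge1$. Thus the pairs with $\theta\ge L^2/J$ contribute $o(\mathbb P(A_{s,t}))$ in total.

If $\theta<L^2/J$, then (2.3) forces $s-s'\le3L^2/J$ and $|I\triangle I'|\le KL^3e^{-s/2}/J$. Comparing the lengths of $I$ and $I'$ shows that either $s'=s$, or $s'$ is counted by $\nu(s,v)$. For each such $s'$, there are at most $KL^3$ possible values of $t'$. Hence
$$\operatorname{Var}N\le KL^3J^\eta\,\mathbb EN.$$
By (2.10) and Chebyshev's inequality, $\mathbb P(N>0)\to1$. Almost surely, therefore, some $A_{s,t}$ occurs for infinitely many $J$.

For such a pair, Lemma 2.1 and (2.2) give $\rho^1_s(t)\ge u_c|X_s(\tau_1)|^{1/2}-\varepsilon_J$. Apply Lemma 2.2 at $\tau_2,\dots,\tau_d$. Since $\mu_s\ge1$, we obtain
$$D_s\ge u_c\mu_s-d\delta(u_c-u_{-4})-K\varepsilon_J\ge u_{c-6d\delta}\,\mu_s-K\varepsilon_J.$$
By (2.8), $\limsup_nZ_n\ge2-6\eta-6d\delta$. Let $\eta,\delta\downarrow0$.

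*Step 4. The limit set.* If $s,s'\in[J,2J]$ and $|s-s'|\le1/m$, then eventually $|D_s-D_{s'}|\le2dJ^{-3}$ by Lemma 2.1, and $|\mu_s-\mu_{s'}|\le J^{-4}$ by (2.2). Hence $Z_{n+1}-Z_n\to0$, and the limit points fill $[-3,2]$. □

### 2.4. Proof of Theorem 1.2

Put $\Gamma_s=\mu_s^2/\mathcal M_d^2$ and $F(x)=x^{d+1}e^{-x^2/2}$. By Theorem 1.1, almost surely,
$$\frac{n^{1/2}\Delta_n^2}{\mathcal M_d^2\log n}=\Gamma_s+O(s^{-1/2}),\qquad n=\lfloor e^s\rfloor.\tag{2.11}$$
For $\mathbf t\in(0,1)^d$, use the notation of §1.3 and set
$$p_k=\frac{g_k}G,\qquad\gamma=\frac{G^{3/2}}{\mathcal M_d^2},\qquad z_k=\frac{X^k_s(t_k)}{\sqrt{t_k(1-t_k)}},\qquad\zeta(s,\mathbf t)=\sum_kp_k^{1/2}z_k.$$
At each point, the $z_k$ are independent standard normal variables. The Cauchy–Schwarz inequality gives
$$\frac{\Psi_s(\mathbf t)^2}{\mathcal M_d^2}=\gamma\Big(\sum_kp_k^{3/4}|z_k|^{1/2}\Big)^2\le\gamma\sum_kp_k^{1/2}|z_k|.\tag{2.12}$$

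Let $\mathcal V$ be a small cube centered at $\mathbf t^*$. By Proposition 1.2, $\gamma\le1-\kappa$ outside $\mathcal V$, and $1/\gamma-1\asymp|\mathbf t-\mathbf t^*|^2$ on $\mathcal V$. For $\mathbf t,\mathbf t'\in\mathcal V$, the correlation of $\zeta$ has the form
$$e^{-|s-s'|/2}r(\mathbf t,\mathbf t'),\quad\text{with }r\ge0\text{ and }1-r(\mathbf t,\mathbf t')\asymp|\mathbf t-\mathbf t'|.\tag{2.13}$$

*Convergence.* We first show that, for large $x$,
$$\mathbb P\Big(\sup_{j\le s\le j+1}\Gamma_s>x\Big)\le KF(x).\tag{2.14}$$
By (2.12) and the symmetry of each $X^k$, it suffices to prove this for $\sup\gamma\zeta$, at the cost of a factor $2^d$. This field is almost surely bounded, because
$$\gamma p_k^{1/2}|z_k|\le K|X^k_s(t_k)|\{t_k(1-t_k)\}^{-1/3}.$$
By Borell's inequality, the complement of $\mathcal V$ contributes $O(e^{-x^2/2})$.

Divide $[j,j+1]\times\mathcal V$ into boxes with sides of order $x^{-2}$. By Proposition 1.1(iii), a box whose $\mathbf t$-projection is at distance $y$ from $\mathbf t^*$ contributes at most
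$$KH(x(1+\kappa y^2))\le KH(x)e^{-\kappa x^2y^2}.$$
The sum over all boxes is at most $Kx^{d+2}H(x)$, which proves (2.14).

Suppose that (1.4) converges, so that $\phi_n\to\infty$. Replacing $\phi_n$ by $\min\{\phi_n,(3\log_2n)^{1/2}\}$ preserves convergence and enlarges the event. Put $x_j=\phi_{\lceil e^j\rceil}$. By monotonicity, (1.4) converges or diverges with $\sum_jF(x_j)$. Since $F(x-1/x)\le KF(x)$, (2.14) shows that almost surely
$$\sup_{j\le s\le j+1}\Gamma_s\le x_j-1/x_j\quad\text{for all large }j.$$
By (2.11), the probability in the theorem is $0$.

*Divergence.* We may assume that $\log_2n\le\phi_n^2\le3\log_2n$. Indeed, raising $\phi_n$ to $\max\{\phi_n,(\log_2n)^{1/2}\}$ shrinks the event. It also preserves divergence: if infinitely many terms change, the new partial sums at those indices are at least $\kappa(\log n)F((\log_2n)^{1/2})\to\infty$. The upper truncation preserves divergence and, by the first part, does not change the probability.

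With $x_j$ as above, put $y_j=x_{j+1}+K_0/x_{j+1}$, where $K_0$ is a large constant. For large $j$, this sequence is nondecreasing, and $\log j\le y_j^2\le4\log j$. Let $\mathcal P_j$ be the set of points $(s,\mathbf t)\in(y_j^{-2}\mathbb Z)^{d+1}$ with
$$j\le s\le j+\tfrac12,\qquad|\mathbf t-\mathbf t^*|\le1/y_j.$$
Its cardinality is of order $y_j^{d+2}$. For such a point, put $z_k^\perp=z_k-p_k^{1/2}\zeta$ and
$$B(s,\mathbf t)=\{\zeta>y_j,\ |\mathbf z^\perp|\le1\}.$$
The vector $\mathbf z^\perp$ is independent of $\zeta$, so $\mathbb P(B(s,\mathbf t))\asymp H(y_j)$. Since $\sum_kp_k^{1/2}z_k^\perp=0$, Taylor's formula gives, on this event,
$$\sum_kp_k^{3/4}z_k^{1/2}=\zeta^{1/2}\sum_kp_k\Big(1+\frac{z_k^\perp}{p_k^{1/2}\zeta}\Big)^{1/2}\ge\zeta^{1/2}(1-Ky_j^{-2}).$$
If $K_0$ is large enough, it follows that
$$\Gamma_s\ge y_j-K/y_j\ge x_{j+1}+1/x_{j+1}\quad\text{on }B(s,\mathbf t).\tag{2.15}$$

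Fix a large $j_0$, and let $N_q$ count the events $B(s,\mathbf t)$ which occur with $j_0\le j\le q$. Divergence of (1.4) gives $\mathbb EN_q\to\infty$. To bound $\mathbb EN_q^2$, fix a point of $\mathcal P_i$, and pair it with the points of $\mathcal P_j$ for $j\ge i$.

- For $j=i$, Proposition 1.1(i) and (2.13) bound the sum of the joint probabilities by $H(y_i)\sum_{\mathbf l\in\mathbb Z^{d+1}}e^{-\kappa|\mathbf l|}\le KH(y_i)$.
- For $0<j-i\le y_i^4$, there are at most $Ky_i^{d+6}$ points in all, and the correlations are at most $e^{-1/4}$. Each joint probability is at most $H(y_i)e^{-\kappa y_i^2}$, so the sum is again at most $KH(y_i)$.
- For $j-i>y_i^4$, we have $y_j^2\le8(j-i)$, and the correlation is at most $e^{-(j-i-1)/2}$. By Proposition 1.1(ii), each joint probability is at most $KH(y_i)H(y_j)$.

Thus $\mathbb EN_q^2\le K\{\mathbb EN_q+(\mathbb EN_q)^2\}$. By the Paley–Zygmund inequality, infinitely many of the events occur with positive probability. By (2.11) and (2.15), the event in the theorem has positive probability. It is invariant under finite permutations of the i.i.d. vectors $\mathbf U_i$, so its probability is $1$ by the Hewitt–Savage law.

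Finally, for $\phi_n^2=2\log_2n+a\log_3n$, the series (1.4) converges exactly when $a>d+3$. This proves (1.5). □

### 2.5. Proof of Theorem 1.3

We need two more facts.

**Fact 4** (see [8]). Almost surely, the sequence $(2\log_2n)^{-1/2}(\alpha_{n;1},\dots,\alpha_{n;d})$ is relatively compact for the sup-norm. Its limit set consists of the vectors $(f_1,\dots,f_d)$ with
$$f_k(t)=\mathbb E\big[g(\mathbf U_1)\mathbb 1_{\{U_1(k)\le t\}}\big],\qquad\mathbb Eg(\mathbf U_1)=0,\quad\mathbb Eg(\mathbf U_1)^2\le1.$$

**Fact 5** ([10]). For any unit vectors $\mathbf v_1,\dots,\mathbf v_d\in\mathbb R^d$, there is a unit vector $\mathbf y$ with $\prod_k|\langle\mathbf v_k,\mathbf y\rangle|\ge d^{-d/2}$.

Lemmas 2.2 and 2.3(i) do not involve the weights. They give, almost surely,
$$|s^{-1/2}D_s-\mu_s|\le o(1)+\sum_k\ \sup_{|\mathbf t'-\mathbf t|\le dJ^{-2}}|w_k(\mathbf t')-w_k(\mathbf t)|\,|X^k_s(t_k)|^{1/2}.$$
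Fix $\delta\in(0,1/2)$. For $t_k\in[\delta,1-\delta]$, the $k$th term is $o(L^{1/4})$, by uniform continuity and Fact 4. For the other values of $t_k$, it is eventually at most $K(\delta L)^{1/4}$, since the functions in Fact 4 satisfy $f_k(t)^2\le t(1-t)$. Letting $\delta\downarrow0$, we obtain
$$a_n\Delta_n=(\log_2n)^{-1/4}M_n+o(1).$$
The functional defining $M_n$ is continuous and homogeneous of degree $1/2$. For fixed $\mathbf t$, the vectors $(f_k(t_k))_k$ in Fact 4 fill the ellipsoid $\{\Sigma(\mathbf t)^{1/2}\mathbf y:|\mathbf y|\le1\}$. This proves the limit law.

Now take the product weights. The $k$th row of $\Sigma(\mathbf t)^{1/2}$ equals $\{t_k(1-t_k)\}^{1/2}\mathbf v_k$ for a unit vector $\mathbf v_k=\mathbf v_k(\mathbf t)$. Hence
$$\mathcal M(C)=\sup_{\mathbf t}\ \sup_{|\mathbf y|\le1}\ \sum_kg_k(\mathbf t)^{3/4}|\langle\mathbf v_k,\mathbf y\rangle|^{1/2}.$$
By Hölder's inequality and Proposition 1.2, the sum is at most $d^{1/4}G^{3/4}\le d^{1/4}\mathcal M_d$. For $C(\mathbf t)=\min_kt_k$, the vectors $\mathbf v_k(\mathbf t^*)$ coincide, and this bound is attained.

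At $\mathbf t^*$ we have $g_k^{3/4}=d^{-3/4}\mathcal M_d$. Fact 5 and the arithmetic–geometric mean inequality provide a unit vector $\mathbf y$ with $\sum_k|\langle\mathbf v_k,\mathbf y\rangle|^{1/2}\ge d^{3/4}$. Thus $\mathcal M(C)\ge\mathcal M_d$. Under independence the $\mathbf v_k$ are orthonormal, and Hölder's inequality bounds the sum by $G^{3/4}\le\mathcal M_d$. □
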